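\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}.}
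\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Minimax Short-Term Forecast for Locally Stationary Functional Time Series Cut from a Continuous Record}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many functional time series are obtained by cutting one continuous record into days. We study forecasting when the record is a causal and invertible linear filter of white noise with a fixed smoothing order, observed without error. Its dynamics may depend on the time of day and may drift slowly from day to day. The cut makes the best linear forecast singular. No functional auto-regression with bounded operators on $\cL^2$ represents it, and for Gaussian records, least squares auto-regression on any predetermined basis has worst-case excess risk at least of order $(n\log n)^{-1/2}$, however smooth the curves are. We prove that this is not the statistical limit. Over Gaussian records, the minimax excess risk has the exact order $n^{-2/(2+1/\gamma+1/\tau+1/\beta)}$. Here $\gamma,\tau,\beta>1/2$ measure the decay of dependence across scales, its decay across days, and the smoothness of the drift. The exponent tends to one as these indices grow, although no stationarity within the day is assumed. The rate is attained by estimating the covariance in a wavelet basis that straddles the cut, and cutting afterwards.
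\end{abstract}

\section{Introduction}\label{intro}
A central task of functional time series analysis is to predict tomorrow's curve from the curves observed so far. For network traffic, electricity load or temperature, the curves $Y_1,\dots,Y_n$ are consecutive daily pieces of a single record. Such data motivated the functional auto-regressive (AR) model of Bosq \cite{Bosq}. The usual procedure reduces each piece to $p$ scores and regresses the next curve on the scores of the preceding days; see for instance \cite{ANH}.

Cui and Zhou \cite{CZ} developed a theory of this procedure for locally stationary curves, with a telecommunication record cut into days as their application. They assume that the normalized scores are uniformly positive definite in covariance (UPDC), and they work with a best linear predictor that has continuous kernels. Their error bounds improve with the smoothness of the curves and approach the order $1/n$. This article asks how accurately curves cut from a record can be forecast, and whether regression on scores reaches that accuracy.

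The difficulty is that $Y_i(1)=Y_{i+1}(0)$. We consider records generated by a causal, invertible linear filter that gains exactly $s\ge1$ derivatives on a range of Sobolev spaces. For every such record, the covariance of the scores is ill-conditioned in every basis of $\cL^2([0,1])$, and the best linear forecast has no square integrable kernel. Keeping $p$ trigonometric, spline or principal component scores costs at least $c/p$ in mean squared error, whatever the value of $s$. No other basis does better in the worst case (Theorem \ref{thm_sing}). For Gaussian records, least squares on a predetermined basis therefore has worst-case excess risk at least $c(n\log n)^{-1/2}$ (Theorem \ref{thm_ls}).

Our main result is that this loss can be avoided entirely. Let $\gamma$ describe the decay of dependence across scales, $\tau$ its decay across days, and $\beta$ the smoothness of the day-to-day drift, with $\gamma,\tau,\beta>1/2$. For Gaussian records observed without error, the minimax excess risk is of order
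\begin{equation}\label{theta}
n^{-\theta},\qquad \theta=\frac{2}{2+1/\gamma+1/\tau+1/\beta},
\end{equation}
with no logarithmic factor (Corollary \ref{cor_main}). The exponent does not involve $s$. It exceeds $1/2$ whenever $1/\gamma+1/\tau+1/\beta<2$, and it can be arbitrarily close to one. A single estimator of the forecasting filter attains \eqref{theta} without knowing $s,\gamma,\tau,\beta$, given upper bounds on $s+\gamma$ and $\beta$ and a sufficiently large threshold constant. For that statement, a Hanson--Wright inequality can replace Gaussianity.

The reason for the gain is as follows. The optimal filter has energy $O(2^{-j})$ at resolution $2^{-j}$. Regression treats its $2^j$ coefficients at that resolution as free parameters and pays $2^j/n$ for them, so it has to stop at $2^j\approx\sqrt n$. These coefficients, however, are determined by correlations among neighboring fine scales, and those can be estimated with \emph{relative} squared error $(2^j/n)^{\theta}$. The cost of resolution $2^{-j}$ then becomes $2^{-j}(2^j/n)^\theta$, which is summable in $j$. To exploit this, the covariance has to be estimated in a basis that does not see the cut. The method pools data only across days, never across times of day.

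The literature on stationary curves includes wavelet methods for sliced records under a functional AR model \cite{AS}. Mas and Roche \cite{MR} recently obtained minimax prediction rates in the functional AR(1) model, under conditions that make the operator Hilbert--Schmidt. Seo \cite{Seo} proved asymptotic optimality of principal component predictors without such a condition. Cui, Dette and Zhou \cite{CDZ} used functional AR approximation for specification testing. Bosq \cite[Chapter 3]{Bosq} had already treated the sliced Ornstein--Uhlenbeck process by adding a point mass at the end of the day, which is the simplest instance of the singularity studied here. For scalar locally stationary series, see \cite{DW,DZ,RS}.

Several of our tools are borrowed. Wavelet compression of operators goes back to \cite{BCR}. It was applied to noisy operators in \cite{HR}, and to covariance estimation and kriging for fields with pseudo-differential covariance in \cite{HHKS}. A wavelet Galerkin method for stationary delay equations appears in \cite{Reiss}. Our dyadic blocks follow Cai and Yuan \cite{CY}, our selection rule follows Goldenshluger and Lepski \cite{GL}, and extrapolation was used to reduce the bias of locally stationary predictors in \cite{RS}. To our knowledge, the rate \eqref{theta} for this problem and its separation from regression on every fixed basis are new.

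Section \ref{sec2} introduces the model and studies its AR approximation. Section \ref{sec3} contains the forecasting results, and Section \ref{sec4} summarizes the algorithm. Proofs are given in the Appendix.

\section{Functional AR approximation for curves cut from a record}\label{sec2}
We write $H^a$ for the Sobolev space on $\RR$ with norm $\|\varphi\|_a^2=(2\pi)^{-1}\int|\widehat\varphi(\omega)|^2(1+\omega^2)^a\dee\omega$. For a family $\varphi=(\varphi_u)_{u\in[0,1]}$, every squared norm is integrated over $u$. The point mass at $x$ is $\delta_x$, and $T_h\varphi=\varphi(\cdot-h)$. The norm of $\cL^2([0,1])$ is $|\cdot|_{\cL^2}$, while $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed parameters of the assumptions and of the method.

\subsection{Locally stationary records}
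\begin{definition}[Curves cut from a record]
Let $Z(x)$, $x\in\RR$, be a centered process, possibly depending on $n$, which is observed on $[-n,0]$. Its daily curves are $Y_i(u)=Z(i-n-1+u)$, $u\in[0,1]$. The curve to be forecast is $Y_{n+1}(u)=Z(u)$.
\end{definition}

Fix $s\ge1$, finite numbers $\gamma,\tau,\beta>1/2$, an integer $q\ge\beta$ and a constant $L$. A white noise $\xi$ is a linear isometry from $H^0$ into the centered square integrable random variables.

\begin{assumption}[Causal invertible filter of order $s$]\label{a1}
We have $Z(x)=\xi(F\delta_x)$, where $\xi$ is a white noise and the linear operator $F$ has two properties.
\begin{enumerate}[(i)]
\item For every $|a|\le\gamma$, it is an isomorphism from $H^{a-s}$ onto $H^a$, with $\|F\|,\|F^{-1}\|\le L$.
\item For every $x$, it maps the elements of $H^{-s}$ supported in $(-\infty,x]$ onto the elements of $H^0$ supported in $(-\infty,x]$.
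\end{enumerate}
\end{assumption}

Thus $Z(x)=\int_{-\infty}^xA(x,y)\,\xi(\mathrm{d}y)$ with $A(x,\cdot)=F\delta_x$, a continuous-time version of the linear process in \cite[Example 2]{CZ}. The order $s$ is the smoothness of the curves. The index $\gamma$ limits the interaction between coarse and fine scales; see \eqref{blockbound}. For $\varphi,\varphi'\in H^{-s}$, put $Z(\varphi)=\xi(F\varphi)$, which extends $\int Z\varphi$, and put $\cC(\varphi,\varphi')=\Cov(Z(\varphi),Z(\varphi'))$. Then
\begin{equation}\label{equiv}
\Var Z(\varphi)\asymp\|\varphi\|_{-s}^2 .
\end{equation}

\begin{assumption}[Short memory]\label{a2}
If $\varphi$ is supported in $(-\infty,x]$ and $\varphi'$ in $[x+d,\infty)$, where $d\ge1$, then $|\cC(\varphi,\varphi')|\le Ld^{-\tau}\|\varphi\|_{-s}\|\varphi'\|_{-s}$.
\end{assumption}

\begin{assumption}[Local stationarity from day to day]\label{a3}
For every integer $h$ and all $\varphi,\varphi'\in H^{-s}$,
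\[
\Big|\sum_{l=0}^q(-1)^l\binom ql\cC(T_{lh}\varphi,T_{lh}\varphi')\Big|\le L\Big(\frac{|h|}{n}\Big)^{\beta}\|\varphi\|_{-s}\|\varphi'\|_{-s}.
\]
\end{assumption}

Assumption \ref{a2} bounds the maximal linear correlation across a gap of $d$ days. Assumption \ref{a3} says that the covariance has smoothness $\beta$ in rescaled time. It involves only shifts by whole days and holds trivially if the curves form a stationary sequence.

\begin{example}\label{ex1}
Let $\mathrm{d}Z=-a(x/n,x)Z\dee x+\sigma(x/n,x)\,\xi(\mathrm{d}x)$. Suppose that $a$ and $\sigma$ are bounded together with all their derivatives, bounded below by a positive constant, and $1$-periodic in the second argument. Then $F=\sigma(a-\partial)^{-1}$, and Assumptions \ref{a1}--\ref{a3} hold with $s=1$, any $\gamma,\tau,\beta$ and a suitable $L$. Composing such filters gives any integer $s$.
\end{example}

\begin{example}
A stationary process with spectral density $\asymp(1+\omega^2)^{-s}$ satisfies Assumption \ref{a1} for every $\gamma$, with $F$ given by the outer spectral factor. Up to a change of $L$, all three assumptions are preserved under a smooth increasing diffeomorphism of the clock that commutes with day shifts. They are also preserved on adding a small echo $\epsilon Z(x-d(x))$, where the delay $d>0$ is smooth and $1$-periodic with $d'<1$.
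\end{example}

\subsection{Functional AR approximation theory}
A \emph{filter} is a family $g=(g_u)$ in $H^{-s}$ supported in $(-\infty,0]$. It forecasts $Y_{n+1}(u)$ by $Z(g_u)$. The point masses on a half-line span a dense subspace of the elements of $H^{-s}$ supported there. Hence the best linear forecast from the whole past is
\begin{equation}\label{ell}
Y^*(u)=Z(\ell_u),\qquad \ell_u=F^{-1}\big(\bm1_{(-\infty,0)}F\delta_u\big).
\end{equation}
The \emph{excess risk} of a filter is the amount by which its mean squared error exceeds that of $Y^*$:
\[
\cE(g)=\int_0^1\cC(g_u-\ell_u,g_u-\ell_u)\dee u\asymp\|g-\ell\|_{-s}^2 .
\]
For a fitted filter, this is the excess error on an independent copy of the record. For positive integers $b,N$, let $\cG_{b,N}$ be the span of the point masses on the grid $N^{-1}\mathbb Z\cap[-b,0]$. A filter with values in $\cG_{b,N}$ is an AR($b$) predictor that reads $N$ values per day.

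\begin{theorem}\label{thm_ar}
Under Assumption \ref{a1},
\begin{equation}\label{tail}
\int_0^1\int_{|\omega|>R}|\widehat\ell_u(\omega)|^2(1+\omega^2)^{-s}\dee\omega\dee u\lesssim R^{-1},\qquad R\ge1 .
\end{equation}
If Assumption \ref{a2} also holds, there is a constant $b_0$ such that, for all $b\ge b_0$ and $N\ge1$, some filter $g^\circ$ with values in $\cG_{b,N}$ satisfies
\[
\cE(g^\circ)\lesssim N^{-1}+b^{-2(\tau\wedge1)}\log^2b .
\]
\end{theorem}

The term $1/N$ does not improve with $s$. The next theorem shows that this is caused by the cut. For a finite-dimensional space $V\subset\cL^2([0,1])$, let $\cE(V)$ be the infimum of $\cE(g)$ over all linear forecasts based on the scores $\langle Y_i,v\rangle$, $v\in V$, of finitely many past curves. Let $\cP$ be the class of Gaussian records that satisfy Assumptions \ref{a1}--\ref{a3}. In statements about $\cP$, we take $L$ larger than a constant depending only on $s,\gamma,\tau,\beta,q$.

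\begin{theorem}\label{thm_sing}
Every record that satisfies Assumption \ref{a1} has the following properties.
\begin{enumerate}[(i)]
\item In any fixed orthonormal basis of $\cL^2([0,1])$, the largest canonical correlation between the first $p$ scores of $Y_n$ and those of $Y_{n+1}$ tends to one as $p\to\infty$.
\item $Y^*$ is not a mean-square convergent series $\sum_{j\ge1}\Psi_jY_{n+1-j}$ with bounded operators $\Psi_j$ on $\cL^2([0,1])$.
\item If $\Lambda\ge1$ and every $v\in V$ has a weak derivative with $|v'|_{\cL^2}\le\Lambda|v|_{\cL^2}$, then $\cE(V)\ge c/\Lambda$.
\end{enumerate}
Moreover, for every $p$-dimensional $V$ there is a stationary record in $\cP$ with $\cE(V)\ge c/p$.
\end{theorem}

By (i), no normalization of the scores has covariance eigenvalues bounded above and below uniformly in $p$, as Assumptions 4 and 5 of \cite{CZ} require. By (ii), the continuous optimal kernel presupposed in \cite[Theorem 2]{CZ} does not exist for these data. Part (iii) holds with $\Lambda\lesssim p$ for trigonometric polynomials and continuous uniform splines. The same is true of the first $p$ population principal components (Lemma \ref{lem_pca}).

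\section{Applications to optimal short-term forecast}\label{sec3}
\subsection{Limits of regression on scores}
Fix a nonrandom $p$-dimensional space $V$, which may depend on the true law. Let $\widehat g^{\,\rm LS}$ be the filter obtained by least squares regression of $Y_i(u)$ on the $bp$ scores of $Y_{i-1},\dots,Y_{i-b}$ over $n-m<i\le n$, where $bp\le m\le n-b$.

\begin{theorem}\label{thm_ls}
There is a constant $p_0$ such that, for every Gaussian record satisfying Assumption \ref{a1} and all $p\ge p_0$,
\[
\EE\,\cE(\widehat g^{\,\rm LS})\ge\cE(V)+\frac{c\,p}{m\log n}.
\]
Consequently, for all nonrandom $p,b,m$ we have $\EE\,\cE(\widehat g^{\,\rm LS})\gtrsim(n\log n)^{-1/2}$ in two cases: for every such record, if $V$ satisfies Theorem \ref{thm_sing}(iii) with $\Lambda\lesssim p$; and for some stationary record in $\cP$, if $V$ is arbitrary.
\end{theorem}

The double-sieve filter of \cite{CZ} also has excess risk at least $\cE(V)$. Their Assumption 10 forces $p=o(\sqrt n)$, so its worst-case excess risk over $\cP$ is of larger order than $n^{-1/2}$. Theorem \ref{thm_ls} does not cover ridge regression or estimated principal components.

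\subsection{Multiscale estimation of the covariance}\label{sec_est}
Fix a compactly supported orthonormal wavelet basis of $\cL^2(\RR)$ of class $C^\nu$, with an integer $\nu>s+\gamma$. Level $0$ consists of the integer translates of the scaling function, and level $j\ge1$ consists of the wavelets of scale $2^{1-j}$. Group level $j$ by day into vectors $\bm\psi_{i,j}=\bm\psi_{0,j}(\cdot-i)$, $i\in\mathbb Z$. These have at most $2^j$ entries and are supported in $[i-S,i+S]$ for a fixed integer $S$. The scores $\bm y_{i,j}=\int Z\bm\psi_{i,j}$ therefore run across midnight.

We use the levels $j\le J=\lfloor\log_2(n/\log n)\rfloor$ and integers $b,N,G$ with
\begin{equation}\label{tuning}
\max(b_0,2S+1)\le b\le G/4,\qquad G\le n/\log^6n,\qquad 1\le N\le n/\log^2n .
\end{equation}
Here $G$ is the smallest lag between the training data and the forecast. Our target is the covariance matrix $\bm C$ of the scores of the days $\mathcal W=\{-b-S,\dots,S+1\}$.

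Partition $\mathbb Z^2$ into \emph{squares} of two kinds. The first kind are the single points $(i,i')$ with $|i-i'|\le1$. The second are the products $I\times I'$ of dyadic intervals of equal length that are neither equal nor adjacent, but whose parents are equal or adjacent. For each side length $D$, an interval occurs in a bounded number of squares. A \emph{block} $B$ is a square, intersected with $\mathcal W^2$, together with a pair of levels $j,k\le J$.

For a positive integer $H$, let $\zeta$ be $H$ plus the sum of two independent uniform variables on $\{0,\dots,H-1\}$. Define one-sided weights and block estimates by
\[
\mu^H_t=\sum_{l=1}^q(-1)^{l+1}\binom ql\PP(l\zeta=t),\qquad
\widehat{\bm C}_B^H=\Big(\sum_t\mu^H_t\,\bm y_{i-t,j}\,\bm y_{i'-t,k}^\top\Big)_{i\in I\cap\mathcal W,\ i'\in I'\cap\mathcal W}.
\]
Let $\widehat f_j^{\,2}$ be the average of the squared first entry of $\bm y_{i,j}$ over $-n/2\le i\le-n/4$. For a constant $\lambda>0$, put
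\[
z_B=2^{j\vee k}+\log n,\qquad \pi_B(H)=\lambda\widehat f_j\widehat f_k\,(Dz_B/H)^{1/2}.
\]
The candidate windows for $B$ are the powers of two with $\max(G,Dz_B)\le H\le n/(6q)$. We add the candidate $H=\infty$, for which $\widehat{\bm C}_B^\infty=\bm0$ and $\pi_B(\infty)=0$. Let $\widehat H_B$ be the largest candidate that minimizes
\begin{equation}\label{GL}
A_B(H)+2\pi_B(H),\qquad A_B(H)=\max_{H'\le H}\big(\|\widehat{\bm C}_B^H-\widehat{\bm C}_B^{H'}\|-2\pi_B(H')\big)_+,
\end{equation}
where the maximum is over candidates. The selected blocks form a symmetric matrix $\widehat{\bm C}$. We write $\widehat{\bm C}_{jk}$ and $\bm C_{jk}$ for the parts that belong to the levels $j,k$.

\begin{assumption}[Hanson--Wright inequality]\label{a4}
If $\bm v=(Z(\varphi_1),\dots,Z(\varphi_d))^\top$ has identity covariance, then for every matrix $\bm Q$ and all $t>0$,
\[
\PP\big(|\bm v^\top\bm Q\bm v-\tr\bm Q|>L(\|\bm Q\|_F\sqrt t+\|\bm Q\|t)\big)\le2e^{-t}.
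\]
\end{assumption}

This holds for Gaussian records. It also holds whenever the coordinates of $\xi$ in some orthonormal basis are independent and uniformly sub-Gaussian \cite{RV}.

\begin{proposition}\label{prop_cov}
Suppose that Assumptions \ref{a1}--\ref{a4} and \eqref{tuning} hold, and that $\lambda$ is a sufficiently large constant. For large $n$, with probability at least $1-n^{-4\nu-10}$,
\begin{equation}\label{covrate}
\sum_{k\le J}2^{(j+k)s}\|\widehat{\bm C}_{jk}-\bm C_{jk}\|\lesssim\Big(\frac{2^j}{n}\Big)^{\theta/2}+\Big(\frac Gn\Big)^\beta\log^2n\qquad\text{for all }j\le J .
\end{equation}
\end{proposition}

\subsection{Minimax optimality of the empirical predictor}
Let $\widehat c(x,y)$ be the kernel whose wavelet matrix is $\widehat{\bm C}$. The cut enters only now. We solve the prediction equations
\begin{equation}\label{normal}
\sum_{y}\widehat c(x,y)\,\widehat g_u(y)=\widehat c(x,u),\qquad x,y\in N^{-1}\mathbb Z\cap[-b,0],
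\end{equation}
and put $\widehat g_u=\sum_y\widehat g_u(y)\delta_y$ and $\widehat Y_{n+1}(u)=\sum_y\widehat g_u(y)Z(y)$. If the system is singular, or if some $|\widehat g_u(y)|$ exceeds $n^\nu$, we set $\widehat g=0$.

For a Gaussian record, $Y^*$ is the conditional expectation given the past. Any forecast $\widetilde Y$ computed from the data, linear or not, then has the \emph{same-realization excess risk}
\[
\mathcal R(\widetilde Y)=\EE|Y_{n+1}-\widetilde Y|_{\cL^2}^2-\EE|Y_{n+1}-Y^*|_{\cL^2}^2=\EE|\widetilde Y-Y^*|_{\cL^2}^2 .
\]

\begin{theorem}\label{thm_up}
Under the conditions of Proposition \ref{prop_cov}, for large $n$,
\[
\EE\,\cE(\widehat g)\lesssim\Delta_n:=n^{-\theta}+N^{-1}+b^{-2(\tau\wedge1)}\log^2n+(G/n)^{2\beta}\log^4n .
\]
If the record is Gaussian, then also $\mathcal R(\widehat Y_{n+1})\lesssim\Delta_n(1+bNG^{-2\tau})$.
\end{theorem}

\begin{theorem}\label{thm_low}
For large $n$, every estimated filter $\widetilde g$ and every forecast $\widetilde Y$ satisfy
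\[
\sup_{\cP}\EE\,\cE(\widetilde g)\gtrsim n^{-\theta},\qquad\sup_{\cP}\mathcal R(\widetilde Y)\gtrsim n^{-\theta}.
\]
This holds even if the record is observed on all of $(-\infty,0]$.
\end{theorem}

\begin{corollary}\label{cor_main}
Both minimax risks over $\cP$ have the exact order $n^{-\theta}$:
\[
\inf_{\widetilde g}\sup_{\cP}\EE\,\cE(\widetilde g)\asymp\inf_{\widetilde Y}\sup_{\cP}\mathcal R(\widetilde Y)\asymp n^{-\theta}.
\]
For $\lambda$ sufficiently large, the single choice
\begin{equation}\label{default}
b=\lceil\sqrt n\,\rceil,\qquad G=4b,\qquad N=\lfloor n/\log^2n\rfloor
\end{equation}
gives $\EE\,\cE(\widehat g)\lesssim n^{-\theta}$ under Assumptions \ref{a1}--\ref{a4}. If the record is Gaussian and $\tau\ge3/2$, the same choice gives $\mathcal R(\widehat Y_{n+1})\lesssim n^{-\theta}$.
\end{corollary}

For the Gaussian records of Example \ref{ex1}, taking $\nu$ and $q$ large gives the rate $n^{-1+\epsilon}$ for any $\epsilon>0$. On each of these records, least squares on the true principal components has excess risk at least $c(n\log n)^{-1/2}$.

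\section{Practical implementation}\label{sec4}
With the choice \eqref{default}, the algorithm uses none of $s,\gamma,\tau,\beta$. It needs only $\nu>s+\gamma$, $q\ge\beta$ and the constant $\lambda$.
\begin{enumerate}[Step 1.]
\item Join the curves into one record, and compute its wavelet scores and the scales $\widehat f_j$.
\item For each block, select a window by \eqref{GL}. Selecting $H=\infty$ deletes the block.
\item Form the kernel $\widehat c$ and solve \eqref{normal}.
\item Apply the resulting filter to the last $b$ days.
\end{enumerate}
The results are asymptotic, and we do not calibrate $\lambda$ numerically. As in the theory of \cite{CZ}, the curves are centered and fully observed. Measurement noise and estimation of a trend are not treated.

\appendix
\section{Additional results}\label{appA}
Throughout the Appendix, $r$ is a fixed number with $1/2<r<\min(\gamma,1)$.

\subsection{Wavelet coordinates}
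For $\varphi\in H^{-s}$, let $[\varphi]=(2^{-js}\langle\varphi,\bm\psi_{i,j}\rangle)_{i,j}$, and let $[\varphi]_j$ be its part at level $j$. The wavelet characterization of Sobolev spaces \cite{Meyer} states that
\begin{equation}\label{wav}
\|\varphi\|_{a-s}^2\asymp\sum_{j\ge0}2^{2ja}\|[\varphi]_j\|^2,\qquad|a|\le\gamma .
\end{equation}
Suppose that $\varphi_i$ is supported in $[i-d,i+d]$, where $d\ge1$. Each coordinate is then nonzero for only $O(d)$ of the $\varphi_i$, so
\begin{equation}\label{overlap}
\Big\|\sum_i\varphi_i\Big\|_{-s}^2\lesssim d\sum_i\|\varphi_i\|_{-s}^2 .
\end{equation}

Let $\bm M$ be the covariance matrix of all the normalized scores $\bm x_{i,j}=2^{js}\bm y_{i,j}$. Then $\cC(\varphi,\varphi')=\langle[\varphi],\bm M[\varphi']\rangle$, and $c\bm I\le\bm M\le C\bm I$ by \eqref{equiv} and \eqref{wav}. By Assumption \ref{a2}, the restriction of $\bm M$ to a square of side $D$ has norm $O(D^{-\tau})$. If $\varphi$ belongs to level $j$ and $\varphi'$ to level $k\ge j$, then
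\[
|\cC(\varphi,\varphi')|\le\|F\varphi\|_\gamma\|F\varphi'\|_{-\gamma}\lesssim2^{-\gamma(k-j)}\|[\varphi]\|\,\|[\varphi']\| .
\]
Hence
\begin{equation}\label{blockbound}
\|\bm M_{jk}\|\lesssim2^{-\gamma|j-k|},\qquad\|\bm M_B\|\lesssim\min\{2^{-\gamma|j-k|},D^{-\tau}\}.
\end{equation}
The same bounds hold for every shift of the record.

\subsection{Half a derivative}
For a family $\varphi$, define the Besov norm
\[
\tn{\varphi}_a^2=\|\varphi\|_a^2+\sup_{R\ge1}R\int_0^1\int_{|\omega|>R}|\widehat\varphi_u(\omega)|^2(1+\omega^2)^a\dee\omega\dee u .
\]
Let $\varphi_{\le R}$ be the part of $\varphi$ with frequencies $|\omega|\le R$. Summation over dyadic frequency bands gives
\begin{equation}\label{low}
\|\varphi_{\le R}\|_{a+t}\lesssim R^{t-1/2}\tn{\varphi}_a\qquad\text{for each fixed }t>1/2 .
\end{equation}
It follows that $\tn{\varphi}_a\asymp\sup_{R\ge1}R^{1/2}\inf_{\varphi'}\{\|\varphi-\varphi'\|_a+R^{-r}\|\varphi'\|_{a+r}\}$. We use three standard facts.
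\begin{enumerate}[(a)]
\item An operator that is bounded both from $H^a$ to $H^{a'}$ and from $H^{a+r}$ to $H^{a'+r}$ is bounded from $\tn{\cdot}_a$ to $\tn{\cdot}_{a'}$.
\item $\|[\varphi]_j\|\lesssim2^{-j/2}\tn{\varphi}_{-s}$.
\item $\tn{\varphi}_0\asymp\|\varphi\|_0+\sup_{0<h\le1}h^{-1/2}\|T_h\varphi-\varphi\|_0$.
\end{enumerate}
Facts (a) and (b) follow from the preceding equivalence and \eqref{wav}. Fact (c) follows from \eqref{low} with $t=1$ and from
\begin{equation}\label{modulus}
\int_{|\omega|>R}|\widehat v|^2\lesssim\sup_{0<h\le1/R}\|T_hv-v\|_0^2,
\end{equation}
which is obtained by averaging $|e^{\ii h\omega}-1|^2$ over $h$.

We fix a smooth probability density $\eta$ supported in $(-1,0)$, and put $\eta_N=N\eta(N\cdot)$.

\subsection{A reference filter and principal components}
Let $F_0=(1-\partial)^{-s}$, the convolution with $k_0(x)=|x|^{s-1}e^x\bm1_{x<0}/\Gamma(s)$. It commutes with shifts and is an isometry from $H^{a-s}$ onto $H^a$. Its inverse is also a convolution supported in $(-\infty,0]$, so $F_0$ satisfies Assumption \ref{a1}. If $\varphi$ is supported in $[x+d,\infty)$, then
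\begin{equation}\label{exptail}
\|\bm1_{(-\infty,x)}F_0\varphi\|_0\lesssim\min(1,e^{-d/2})\|\varphi\|_{-s}.
\end{equation}
Indeed, for $d\ge2$ and $y<x$, the value $F_0\varphi(y)$ is the pairing of $\varphi$ with $k_0(y-\cdot)$, smoothly cut off to $[x+d-1,\infty)$. This test function has $H^s$ norm $O(e^{-(x+d-y)/2})$.

\begin{lemma}\label{lem_pca}
Under Assumption \ref{a1}, every $v$ in the span of the first $p$ eigenfunctions of the covariance operator $\Sigma$ of $Y_n$ satisfies $|v'|_{\cL^2}\lesssim p|v|_{\cL^2}$.
\end{lemma}
\noindent\textit{Proof}: Identify $\cL^2([0,1])$ with the functions supported on the last day. A combination $w$ of $\sin(\pi ku)$, $k\le p$, extended by zero, has $\|w\|_1\lesssim p\|w\|_0$. H\"older's inequality gives $\|w\|_{-s}\gtrsim p^{-s}\|w\|_0$. By \eqref{equiv} and the min-max principle, the $p$th eigenvalue of $\Sigma$ is at least $cp^{-2s}$.

Thus $v=\Sigma\varphi$ with $\|\varphi\|_{-s}\lesssim p^s|v|_{\cL^2}$. The function $x\mapsto\cC(\delta_x,\varphi)$ extends $v$ to $\RR$ and has $H^s$ norm $O(\|\varphi\|_{-s})$. Interpolation between $\cL^2([0,1])$ and $H^s([0,1])$ gives the claim. \done

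\section{Technical proofs of main results}
\subsection{Proofs of the results in Section \ref{sec2}}
\pf{Theorem \ref{thm_ar}}
Since $s\ge1$, the family $\delta=(\delta_u)$ has $\tn{\delta}_{-s}\lesssim1$. By (a), $\tn{F\delta}_0\lesssim1$. The map $f\mapsto Ff=\int_0^1f(u)F\delta_u\dee u$ is bounded from $\cL^2([0,1])\subset H^{r-s}$ to $H^r\subset L^\infty$. Parseval's identity in $u$ therefore gives $\int_0^1(F\delta_u)(y)^2\dee u\lesssim1$ for almost every $y$. For $0<h\le1$,
\[
\|(T_h-I)(\bm1_{(-\infty,0)}F\delta)\|_0\le\|(T_h-I)F\delta\|_0+\|\bm1_{(-h,h)}F\delta\|_0\lesssim h^{1/2}.
\]
By (c), (a) and \eqref{ell}, we get $\tn{\ell}_{-s}\lesssim1$. This proves \eqref{tail}.

Let $\chi=\chi_0(\cdot/b)$, where $\chi_0$ is smooth, vanishes on $(-\infty,-1/2]$ and equals one on $[-1/4,\infty)$. Put $\epsilon_b=b^{-(\tau\wedge1)}\log b$. We claim that
\begin{equation}\label{far}
\|(1-\chi)\ell\|_{-s}\lesssim\epsilon_b .
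\end{equation}
Let $\bm E$ be the diagonal matrix that multiplies the coordinates of day $i$ by $\chi(i)$. Write $\varphi=\sum_i\varphi_i$, where $\varphi_i$ collects the wavelets of day $i$. Near the support of $\varphi_i$, the function $\chi-\chi(i)$ and its derivatives are $O(1/b)$. By \eqref{overlap} and \eqref{wav}, $\|[\chi\varphi]-\bm E[\varphi]\|\lesssim b^{-1}\|\varphi\|_{-s}$.

On a square of side $D$, the numbers $\chi(i)$, $i\in I\cup I'$, differ by $O(\min(1,D/b))$. Summing over dyadic $D$,
\[
\|\bm M\bm E-\bm E\bm M\|\lesssim\sum_DD^{-\tau}\min(1,D/b)\lesssim\epsilon_b .
\]
Hence $|\cC((1-\chi)\varphi,\varphi')-\cC(\varphi,(1-\chi)\varphi')|\lesssim\epsilon_b\|\varphi\|_{-s}\|\varphi'\|_{-s}$. Take $\varphi=\delta_u-\ell_u$ and $\varphi'=(1-\chi)\varphi=-(1-\chi)\ell_u$. The second covariance vanishes, because $(1-\chi)\varphi'$ is supported in the past. So $\|\varphi'\|_{-s}^2\lesssim\epsilon_b\|\varphi'\|_{-s}$, which proves \eqref{far}.

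By (a), $\tn{\chi\ell}_{-s}\lesssim1$. The functions $v_u=\eta_N*(\chi\ell_u)$ are supported in $[-b,0]$. Summation over dyadic frequency bands gives $\|v-\chi\ell\|_{-s}\lesssim N^{-1/2}$ and $\|v\|_0\lesssim N^{s-1/2}$.

On each grid cell, let $I_Nw$ be the Lagrange interpolant of $w$ at $\lceil s\rceil$ consecutive grid points of $[-b,0]$, one of which is an endpoint of the cell. Taylor's formula gives $\|w-I_Nw\|_{\cL^2([-b,0])}\lesssim N^{-a}\|w\|_a$ for $a=1$ and $a=\lceil s\rceil$, and interpolation gives it for $a=s$. Define $g_u^\circ\in\cG_{b,N}$ by $\langle g_u^\circ,w\rangle=\int v_u\,I_Nw$. By duality, $\|g^\circ-v\|_{-s}\lesssim N^{-s}\|v\|_0$. Therefore
\begin{equation}\label{grid}
\|g^\circ-\chi\ell\|_{-s}\lesssim N^{-1/2}.
\end{equation}
Together with \eqref{far}, this completes the proof. \done

\pf{Theorem \ref{thm_sing}}
(i) The point mass $\delta_0$ lies in the $H^{-s}$ closure of both $\cL^2([-1,0])$ and $\cL^2([0,1])$. By \eqref{equiv}, the nondegenerate variable $Z(0)$ is a mean-square limit of combinations of scores of $Y_n$, and also of $Y_{n+1}$.

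(ii) Take a smooth $w$ supported in $[-1,1]$ with $w(0)=1$. Then $F^{-1}w$ is supported in $(-\infty,1]$ and is bounded in $H^{\gamma-s}$. Put $\varphi=\eta_K*F^{-1}w$. Since $r<\gamma$ and $H^r$ embeds in the bounded continuous functions, a large constant $K$ gives $F\varphi(0)\ge1/2$ and $\|\varphi\|_0\lesssim1$.

For any $v\in H^0$ supported in $(-\infty,0]$, the function $Fv\in H^r$ vanishes on $[0,\infty)$. The Sobolev embedding then gives
\begin{equation}\label{vanish}
|Fv(x)|\lesssim|x|^{r-1/2}\|v\|_{r-s}.
\end{equation}
Apply this to $v=\varphi\bm1_{(-\infty,0)}$. The function $f=\varphi\bm1_{[0,1]}$ thus satisfies $Ff(0)\ge1/2$ and $|f|_{\cL^2}\lesssim1$. Put $\ell_f=\int_0^1f(u)\ell_u\dee u$. By H\"older continuity, $F\ell_f=\bm1_{(-\infty,0)}Ff$ is at least $1/4$ on $(-h_0,0)$ for a constant $h_0>0$.

A representation as in (ii) would give $\ell_f=v+\varphi'$, with $v\in\cL^2([-1,0])$ and $\varphi'$ supported in $(-\infty,-1]$. Then $F\ell_f=Fv$ on $(-1,0)$, which contradicts \eqref{vanish}.

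(iii) Let $g$ be based on scores from $V$, and put $v=\int_0^1f(u)g_u\dee u$ with $f$ as above. Then $\epsilon:=\|v-\ell_f\|_{-s}\lesssim\cE(g)^{1/2}$. We may assume that $\epsilon\le\Lambda^{-1/2}$.

Each daily piece $v_i$ of $v$ lies in $V$, so $\sup|v_i|^2\le3\Lambda|v_i|_{\cL^2}^2$. Treating the interior of each day and the cuts separately, we obtain $\|T_hv-v\|_0^2\lesssim\Lambda h\|v\|_0^2$ for $h\le1/\Lambda$. By \eqref{modulus}, $\|v\|_0\le2\|v_{\le R}\|_0$ for $R=C\Lambda$. By \eqref{low} and $\tn{\ell}_{-s}\lesssim1$,
\[
\|v_{\le R}\|_{t-s}\lesssim R^t\epsilon+R^{t-1/2}\lesssim\Lambda^{t-1/2},\qquad t\in\{r,s\}.
\]
Hence $\|v\|_{r-s}\le\|v_{\le R}\|_{r-s}+R^{r-s}\|v\|_0\lesssim\Lambda^{r-1/2}$. For $h\le h_0$, \eqref{vanish} now gives
\[
L\epsilon\ge\|\bm1_{(-h,0)}(F\ell_f-Fv)\|_0\ge\tfrac14h^{1/2}-Ch^r\Lambda^{r-1/2}.
\]
Taking $h=c/\Lambda$ with $c$ small yields $\epsilon\gtrsim\Lambda^{-1/2}$.

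For the last assertion, take Gaussian noise and $F=(I+\frac12T_{-y})F_0$ with $y\in[1/2,1]$. These records are stationary. They belong to $\cP$ by the Neumann series and \eqref{exptail}. Now let $f=\bm1_{[0,1]}$ and $w=F_0f$. The function $w$ is nonnegative and Lipschitz, and $w(0)>0$. By \eqref{ell}, the restriction of $F_0\ell_f$ to $(-1,0)$ is
\[
w_y(x)=w(x)+\tfrac12w(x+y)-\tfrac12\big\{w(x+y)+\tfrac12w(x+2y)\big\}\bm1_{x<-y}.
\]
If the daily pieces of $v$ lie in $V$, then $F_0v$ on $(-1,0)$ depends only on the last piece. It therefore lies in a fixed space $V'$ of dimension at most $p$.

Let $p'\ge p$ be an integer, $h=1/(4p')$ and $y_k=1/2+kh$ for $0\le k\le2p'$. Uniformly on $(-1,0)$,
\[
w_{y_{k+1}}-w_{y_k}=c_k\bm1_{(-y_{k+1},-y_k)}+O(h),\qquad c_k\ge w(0)/2 .
\]
The $2p'$ indicators are orthogonal, so one of them is at distance at least $(h/2)^{1/2}$ from $V'$. Take $p'$ to be the larger of $p$ and a large constant. Then some $w_{y_k}$ is at distance at least $cp^{-1/2}$ from $V'$, and the corresponding record has $\cE(V)\gtrsim1/p$. \done

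\subsection{Proofs of the results in Section \ref{sec3}}
\pf{Theorem \ref{thm_ls}}
Let $\varphi_1,\dots,\varphi_{bp}$ be an $H^{-s}$-orthonormal basis of the filters used by the regression, chosen so that the first $p$ span those supported on the last day. Let $g^V$ be the best filter in this span. Put $\varrho=\bm1_{[0,1]}-\int_0^1g_u^V\dee u$, and for $-m\le i<0$ define
\[
\bm X=(Z(T_i\varphi_k))_{i,k},\qquad\bm e=(Z(T_i\varrho))_i .
\]
Let $\bm X_1$ consist of the first $p$ columns of $\bm X$, and let $\bm d$ be the coordinate vector of $\int_0^1(\widehat g_u^{\,\rm LS}-g_u^V)\dee u$. Orthogonality gives $\cE(\widehat g^{\,\rm LS})\ge\cE(V)+c\|\bm d\|^2$. The normal equations give
\begin{equation}\label{lsineq}
\|\bm X_1^\top\bm e\|=\|\bm X_1^\top\bm X\bm d\|\le\|\bm X_1\|\,\|\bm X\|\,\|\bm d\| .
\end{equation}

We first bound the design. By \eqref{equiv} and \eqref{overlap}, the covariance matrix of all entries of $\bm X_1$ has norm $O(1)$. Lemma \ref{lem_gauss}(i) gives $\EE\|\bm X_1\|^2\lesssim m$. To bound $\bm X$, the same lemma lets us replace the record by the stationary one with $F=F_0$. Then $\EE\bm X^\top\bm X=m\bm I$. The rows form a stationary sequence whose spectral density matrix has norm $O(b)$, by \eqref{overlap}. That matrix has rank at most $p$, since the rows are a linear filter of the $p$ daily scores. Its trace is the symbol of the Toeplitz matrix $\EE\bm X\bm X^\top$, so $\|\EE\bm X\bm X^\top\|\lesssim bp\le m$. Lemma \ref{lem_gauss}(ii) gives $\EE\|\bm X\|^2\lesssim m\log n$.

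We next bound the left side of \eqref{lsineq} from below, for the original record. Let $\bm K=\EE\bm X_1\bm X_1^\top$ and $\bm\Sigma_e=\EE\bm e\bm e^\top$. Let $\bm R_k$ be the cross-covariance matrix of the $k$th column with $\bm e$. Isserlis' formula gives
\[
\EE\|\bm X_1^\top\bm e\|^2\ge\tr(\bm\Sigma_e\bm K)-\sum_{k\le p}\|\bm R_k\|_F^2 .
\]
The covariance bound for $\bm X_1$ gives $\sum_k\|\bm R_k\|_F^2\lesssim\tr\bm\Sigma_e\lesssim m$ and $\|\bm K\|\lesssim p$. Also $\tr\bm K\gtrsim mp$.

By \eqref{equiv}, the conditional variance of $e_i$ given the record up to time $i$ is at least $c$. Hence $\det\bm\Sigma_e\ge c^m$. For $t<1$, the eigenvalues of $\bm\Sigma_e$ that are at least $t$ have product at most $e^{\tr\bm\Sigma_e}$. So at most $Cm/\log(1/t)$ eigenvalues lie below $t$. For a small constant $t$,
\[
\tr(\bm\Sigma_e\bm K)\ge t\Big(\tr\bm K-\frac{Cm\|\bm K\|}{\log(1/t)}\Big)\gtrsim mp .
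\]
Thus $\EE\|\bm X_1^\top\bm e\|^2\gtrsim mp$ for $p\ge p_0$. By Lemma \ref{lem_gauss}(iii), $\|\bm X_1^\top\bm e\|^2\gtrsim mp$ with probability at least $c$. Markov's inequality for the two matrix norms and \eqref{lsineq} give $\|\bm d\|^2\gtrsim p/(m\log n)$ with probability at least $c/2$. This proves the first claim. The others follow from Theorem \ref{thm_sing}, which suffices on its own when $p<p_0$. \done

\pf{Proposition \ref{prop_cov}}
Write $\widehat{\bm M}_B^H=2^{(j+k)s}\widehat{\bm C}_B^H$ and $\sigma_B(H)=(Dz_B/H)^{1/2}$.

\emph{Step 1: fluctuations.} Fix $B$ and a finite candidate $H$. The weights $\mu^H$ are supported in $[H,3qH]$. The modulus of the characteristic function of $l\zeta$ is a squared Dirichlet kernel with mean $1/H$. Hence the Fourier series $\widehat\mu$ of the weights has $\int_{-\pi}^{\pi}|\widehat\mu|\lesssim1/H$. Let $\mathcal T$ be an integer interval of length $O(H)$ that contains $I-\operatorname{supp}\mu^H$. The $(i,i')$ entry of $\widehat{\bm M}_B^H$ equals
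\[
\frac1{2\pi}\int_{-\pi}^{\pi}\widehat\mu(\omega')e^{\ii\omega'i}\bm S_{\omega'}(i'-i)\dee\omega',\qquad
\bm S_{\omega'}(l)=\sum_{t\in\mathcal T}e^{-\ii\omega't}\bm x_{t,j}\bm x_{t+l,k}^\top .
\]
For fixed $\omega'$, the block Toeplitz matrix with entries $\bm S_{\omega'}(i'-i)-\EE\bm S_{\omega'}(i'-i)$ has norm at most
\[
\Xi_{\omega'}=\sup_\omega\Big\|\sum_{l\in I'-I}e^{\ii\omega l}\big(\bm S_{\omega'}(l)-\EE\bm S_{\omega'}(l)\big)\Big\| .
\]
By Bernstein's inequality for trigonometric polynomials, $O(D)$ equispaced values of $\omega$ determine this supremum up to a factor two. Separate real and imaginary parts, and take $1/4$-nets of the two unit spheres. Then $\Xi_{\omega'}$ is at most a constant times the maximum modulus of $e^{Cz_B}$ centered quadratic forms in the normalized scores. Each form has a matrix with operator norm $O(D)$ and squared Frobenius norm $O(HD)$. Since $\|\bm M\|\lesssim1$, Assumption \ref{a4} gives
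\[
\PP\big(\Xi_{\omega'}>C\{\sqrt{HD(z_B+t)}+D(z_B+t)\}\big)\le e^{-t},\qquad t>0 .
\]
As $z_B\ge\log n$ and $Dz_B\le H$, the $L^{\log n}$ norm of $\Xi_{\omega'}$ is $O(\sqrt{HDz_B})$. By Minkowski's inequality, that of $\|\widehat{\bm M}_B^H-\EE\widehat{\bm M}_B^H\|$ is $O(\sigma_B(H))$.

There are at most $n^2$ pairs $(B,H)$. Also, $2^{2js}\widehat f_j^{\,2}$ is a quadratic form with mean $\asymp1$, whose matrix has Frobenius norm $O(n^{-1/2})$. By Markov's inequality and Assumption \ref{a4}, the event
\[
\Omega=\big\{\|\widehat{\bm M}_B^H-\EE\widehat{\bm M}_B^H\|\le C\sigma_B(H)\text{ and }c\le2^{js}\widehat f_j\le C\text{ for all }B,H,j\big\}
\]
has probability at least $1-n^{-4\nu-10}$ for suitable constants, which do not depend on $\lambda$. For $\lambda$ large, on $\Omega$ we have $\|\widehat{\bm C}_B^H-\EE\widehat{\bm C}_B^H\|\le\pi_B(H)\lesssim2^{-(j+k)s}\sigma_B(H)$.

\emph{Step 2: selection.} The difference $\bm M_B-\EE\widehat{\bm M}_B^H$ is an average of the differences in Assumption \ref{a3}, with $h=-\zeta$. Together with \eqref{blockbound}, this gives
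\[
\|\EE\widehat{\bm C}_B^H-\bm C_B\|\le\alpha_B(H):=C2^{-(j+k)s}\min\{2^{-\gamma|j-k|},D^{-\tau},(H/n)^\beta\}.
\]
The bound is nondecreasing in $H$ and holds also for $H=\infty$. Thus $A_B(H)\le2\alpha_B(H)$ on $\Omega$. Fix a candidate $H$ and drop the index $B$. By \eqref{GL},
\[
\|\widehat{\bm C}^{\widehat H}-\widehat{\bm C}^H\|\le
\begin{cases}
A(\widehat H)+2\pi(H)\le A(H)+4\pi(H),&\widehat H\ge H,\\
A(H)+2\pi(\widehat H)\le2A(H)+2\pi(H),&\widehat H<H.
\end{cases}
\]
So the selected block has error at most $5\min_H\{\alpha_B(H)+\pi_B(H)\}$.

Put $\beta'=\beta/(2\beta+1)$ and $H_0=\max\{G,n(Dz_B/n)^{1/(2\beta+1)}\}$. If $H_0\le n/(12q)$, there is a candidate in $[H_0,2H_0]$. Otherwise $(H_0/n)^\beta\gtrsim1$. Using also the candidate $H=\infty$, we obtain in both cases
\begin{equation}\label{blockerr}
\|\widehat{\bm M}_B^{\widehat H_B}-\bm M_B\|\lesssim\min\{2^{-\gamma|j-k|},D^{-\tau},(Dz_B/n)^{\beta'}\}+(G/n)^\beta .
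\end{equation}

\emph{Step 3: summation.} The squares of a given side form a bounded number of block diagonals. So the left side of \eqref{covrate} is at most a constant times the sum of the bounds \eqref{blockerr} over the $O(\log^2n)$ pairs $(k,D)$. The last term of \eqref{blockerr} contributes $O((G/n)^\beta\log^2n)$. The summand $\log n$ in $z_B$ contributes
\[
O\big(\log^2n\,(\log n/n)^{1/(2+1/\beta+1/\tau)}\big)=o(n^{-\theta/2}).
\]
With $t=2^j/n$, what remains is at most a constant times
\[
\sum_{a,l\ge0}\min\{2^{-\gamma a},2^{-\tau l},(2^{a+l}t)^{\beta'}\}.
\]
Since $1/\beta'+1/\gamma+1/\tau=2/\theta$, the three expressions all equal $t^{\theta/2}$ at one real point $(a_0,l_0)$. At $(a_0+x,l_0+y)$, their minimum is $t^{\theta/2}2^{-\max\{\gamma x,\tau y,-\beta'(x+y)\}}$. The maximum in this exponent is at least $c(|x|+|y|)$, so the sum is $O(t^{\theta/2})$. \done

\pf{Theorem \ref{thm_up}}
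Distributions supported in $[-b,1]$ have nonzero coordinates only on the days of $\mathcal W$, and we restrict all matrices to those days. Let $\bm P$ be the projection on the levels $j\le J$. Let $\widehat{\bm M}$ have the parts $2^{(j+k)s}\widehat{\bm C}_{jk}$ for $j,k\le J$ and be zero elsewhere. Put $\widehat\cC(\varphi,\varphi')=\langle[\varphi],\widehat{\bm M}[\varphi']\rangle$. Equation \eqref{normal} says that $\widehat\cC(\varphi,\delta_u-\widehat g_u)=0$ for all $\varphi\in\cG_{b,N}$. Steps 1 and 2 take place on $\Omega$.

\emph{Step 1: stability.} By \eqref{covrate}, \eqref{tuning} and the Schur test, $\|\widehat{\bm M}-\bm P\bm M\bm P\|=o(1)$. For $\varphi\in\cG_{b,N}$, the function $\widehat\varphi$ has period $2\pi N$. Moreover,
\[
\sum_{l\in\mathbb Z}\{1+(\omega+2\pi Nl)^2\}^{1/4-s}\lesssim N^{1/2}(1+\omega^2)^{-s},\qquad|\omega|\le\pi N .
\]
Hence $\|\varphi\|_{1/4-s}\lesssim N^{1/4}\|\varphi\|_{-s}$. By \eqref{wav}, $\|(\bm I-\bm P)[\varphi]\|\lesssim(N2^{-J})^{1/4}\|\varphi\|_{-s}=o(\|\varphi\|_{-s})$. So $\widehat\cC$ is bounded, and $\widehat\cC(\varphi,\varphi)\gtrsim\|\varphi\|_{-s}^2$ on $\cG_{b,N}$.

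It follows that \eqref{normal} has a unique solution, with $\|\widehat g_u\|_{-s}\lesssim1$ for every $u$. Testing against a bump of width $1/N$ shows that its coefficients are $O(N^{s-1/2})$. They are therefore below $n^\nu$ for large $n$.

\emph{Step 2: error of the filter.} Put $\varrho=\delta-\chi\ell$, with $\chi$ as in the proof of Theorem \ref{thm_ar}. Then $\tn{\varrho}_{-s}\lesssim1$, so $\|[\varrho]_j\|\lesssim2^{-j/2}$ by (b). Decompose
\[
\widehat{\bm M}-\bm M=\bm P(\widehat{\bm M}-\bm M)\bm P-(\bm I-\bm P)\bm M\bm P-\bm M(\bm I-\bm P).
\]
By \eqref{covrate} and \eqref{blockbound},
\begin{equation}\label{key}
\|(\widehat{\bm M}-\bm M)[\varrho]\|\lesssim\sum_{j\le J}2^{-j/2}\Big\{\Big(\frac{2^j}n\Big)^{\theta/2}+\Big(\frac Gn\Big)^\beta\log^2n+2^{-\gamma(J-j)}\Big\}+2^{-J/2}\lesssim\Delta_n^{1/2}.
\end{equation}
Here we used $\theta<1$, $\gamma>1/2$ and $2^{-J}\asymp n^{-1}\log n$. For $\varphi\in\cG_{b,N}$ we have $\cC(\varphi,\delta_u-\ell_u)=0$, and hence
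\[
\widehat\cC(\varphi,\widehat g_u-g_u^\circ)=\widehat\cC(\varphi,\chi\ell_u-g_u^\circ)+(\widehat\cC-\cC)(\varphi,\varrho_u)+\cC(\varphi,(1-\chi)\ell_u).
\]
Take $\varphi=\widehat g_u-g_u^\circ$ and integrate over $u$. Step 1, \eqref{grid}, \eqref{key} and \eqref{far} give
\begin{equation}\label{onomega}
\|\widehat g-g^\circ\|_{-s}^2\lesssim\Delta_n\qquad\text{on }\Omega .
\end{equation}
In all cases, $\widehat g_u$ has at most $n^2$ coefficients, each bounded by $n^\nu$. So $\Omega^c$ contributes $O(n^{2\nu+4}\PP(\Omega^c))=O(1/n)$. Theorem \ref{thm_ar} now gives $\EE\,\cE(\widehat g)\lesssim\Delta_n$.

\emph{Step 3: the same realization.} Let the record be Gaussian, and let $\mathcal F$ be generated by it up to time $-b-G/2$. By \eqref{tuning}, both $\widehat g$ and $\Omega$ are $\mathcal F$-measurable for large $n$. Let the entries of $\bm v$ form an orthonormal basis of $\{Z(\varphi):\varphi\in\cG_{b,N}\}$, and put $\bar{\bm v}=\EE(\bm v\mid\mathcal F)$. By Assumption \ref{a2} and \eqref{equiv}, $\EE\|\bar{\bm v}\|^2\lesssim bNG^{-2\tau}$. The vector $\bm v-\bar{\bm v}$ is independent of $\mathcal F$ and has covariance at most $\bm I$.

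We can write $\widehat Y_{n+1}(u)-Z(g_u^\circ)=\bm a_u^\top\bm v$, where $\bm a_u$ is $\mathcal F$-measurable and $\|\bm a_u\|\asymp\|\widehat g_u-g_u^\circ\|_{-s}$. Then
\[
\EE\{(\bm a_u^\top\bm v)^2\mid\mathcal F\}\le\|\bm a_u\|^2(1+\|\bar{\bm v}\|^2).
\]
By \eqref{onomega}, the event $\Omega$ contributes $O(\Delta_n(1+bNG^{-2\tau}))$. By the Cauchy--Schwarz inequality, $\Omega^c$ contributes $O(n^{2\nu+4}\PP(\Omega^c)^{1/2})=O(1/n)$. Adding $\cE(g^\circ)$ completes the proof. \done

\pf{Theorem \ref{thm_low}}
Put $\rho=n^{-\theta}$. In this proof, let
\[
K=\lceil\rho^{-1/(2\gamma)}\rceil,\qquad b=\lceil\rho^{-1/(2\tau)}\rceil,\qquad H=\lceil n\rho^{1/(2\beta)}\rceil,\qquad d=Kb,
\]
so that $d/H\asymp\rho$. Take smooth nonnegative functions $a$ and $w$ of unit $H^0$ norm, supported in $(1/2,1)$ and $(0,1)$ respectively. The functions $a_i=T_ia$ and
\[
w_{i,k}(x)=(2K)^{1/2}w(2K(x-i)-k),\qquad i\in\mathbb Z,\quad0\le k<K,
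\]
have unit norm and disjoint supports. Take a smooth $\kappa$ supported in $(-1,1)$ with $0\le\kappa\le1=\kappa(0)$. For $\bm\vartheta=(\vartheta_{l,k})\in\RR^d$, define
\[
\Psi_i=\sum_{l=1}^b\sum_{k<K}\vartheta_{l,k}w_{i-l,k},\qquad U_h\varphi=\sum_i\kappa\Big(\frac{i+h}H\Big)\langle\varphi,a_i\rangle\Psi_i,\qquad F=(I+U_0)F_0,
\]
and let $\xi$ be Gaussian. Give $\bm\vartheta$ the prior $N(\bm0,H^{-1}\bm I)$, and let
\[
\Theta=\Big\{\bm\vartheta:\ \sup_\omega\sum_{k<K}\Big|\sum_{l=1}^b\vartheta_{l,k}e^{\ii l\omega}\Big|^2\le C_1\rho\Big\}.
\]
A chi-squared tail bound at $O(b)$ equispaced frequencies gives $\PP(\Theta^c)\lesssim be^{-K}$ for a large constant $C_1$.

\emph{Step 1: for $\bm\vartheta\in\Theta$, the record belongs to $\cP$.} By Parseval's identity and the disjoint supports, the map $(c_i)\mapsto\sum_ic_i\Psi_i$ has norm $O(K^t\sqrt\rho)$ from square summable sequences to $H^t$. This holds for each integer $t\ge0$, and by interpolation for $t=\gamma$. Hence $U_0$ has norm $O(\sqrt\rho)$ on $H^0$, and norm $O(1)$ from $H^{-\gamma}$ to $H^\gamma$. It preserves support in $(-\infty,x]$. Also $U_0^2=0$, so $(I+U_0)^{-1}=I-U_0$. This gives Assumption \ref{a1}.

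If $\varphi'$ is supported in $[x+t,\infty)$ with $t\ge1$, then \eqref{exptail} gives
\[
\|\bm1_{(-\infty,x)}F\varphi'\|_0\lesssim\{e^{-t/2}+\sqrt\rho\min(1,e^{-(t-b)/2})\}\|\varphi'\|_{-s}\lesssim t^{-\tau}\|\varphi'\|_{-s}.
\]
This gives Assumption \ref{a2}.

For integers $h$, we have $\cC(T_h\varphi,T_h\varphi')=\langle F_0\varphi,(I+U_h)^*(I+U_h)F_0\varphi'\rangle$. As a function of real $h$, the operator $(I+U_h)^*(I+U_h)$ is within $O(\sqrt\rho)$ of $I$, and its $q$th derivative is $O(\sqrt\rho H^{-q})$. Its $q$th difference is therefore $O(\sqrt\rho\min\{1,(|h|/H)^q\})=O((|h|/n)^\beta)$. This gives Assumption \ref{a3}.

\emph{Step 2: reduction to a linear model.} Observing the past amounts to observing $W(\varphi)=\xi((I+U_0)\varphi)$ for all $\varphi\in H^0$ supported in $(-\infty,0]$. If $\varphi$ is orthogonal to all the $a_i$, then $W(\varphi)=\xi(\varphi)$. In particular, the standard Gaussian vectors $\bm z_i=(\xi(w_{i-l,k}))_{l,k}$, $i\le0$, are observed. The remaining observations are
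\[
W(a_i)=\kappa(i/H)\,\bm\vartheta^\top\bm z_i+\xi(a_i),\qquad i<0 .
\]
The posterior covariance of $\bm\vartheta$ is therefore $\bm\Sigma$, where $\bm\Sigma^{-1}=H\bm I+\sum_{-H<i<0}\kappa(i/H)^2\bm z_i\bm z_i^\top$.

For $f=\bm1_{[0,1]}$, formula \eqref{ell} gives
\[
F_0\ell_f=\bm1_{(-\infty,0)}F_0f+c_0\Psi_0,\qquad\int_0^1Y^*(u)\dee u=W(\bm1_{(-\infty,0)}F_0f)+c_0\,\bm\vartheta^\top\bm z_0,
\]
where $c_0=\langle F_0f,a\rangle>0$. Thus an estimated filter yields an estimator of $\bm\vartheta$ with squared error $O(\cE(\widetilde g))$. Likewise, a forecast yields an estimator of $\bm\vartheta^\top\bm z_0$ with mean squared error $O(\mathcal R(\widetilde Y))$.

\emph{Step 3: Bayes risks.} For $i\ne0$, the variable $\bm z_i^\top\bm z_0$ is a sum of $d$ orthonormal products of Gaussian variables, so $\EE(\bm z_i^\top\bm z_0)^2=d$. By the Cauchy--Schwarz inequality, the two Bayes risks satisfy
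\[
\EE\tr\bm\Sigma\ge\frac{d^2}{\EE\tr\bm\Sigma^{-1}}\ge\frac d{2H},\qquad
\EE\,\bm z_0^\top\bm\Sigma\bm z_0\ge\frac{(\EE\|\bm z_0\|^2)^2}{\EE\,\bm z_0^\top\bm\Sigma^{-1}\bm z_0}\ge\frac d{2H}.
\]
For large $n$, we have $\|\bm\vartheta\|\le1$ on $\Theta$. Projecting the two estimators on the unit ball and on $[-\|\bm z_0\|,\|\bm z_0\|]$, respectively, does not increase their errors on $\Theta$. After this projection, $\Theta^c$ contributes $O(d\,\PP(\Theta^c)^{1/2})=o(\rho)$ to the prior average of either risk. The maximal risks over $\Theta$ are thus at least $c\rho$. \done

\pf{Corollary \ref{cor_main}}
Since $\tau,\beta>1/2$, we have $\theta<\min(1,\tau,\beta)$. So \eqref{default} gives $\Delta_n\lesssim n^{-\theta}$. It also gives $bN\lesssim G^{2\tau}$ when $\tau\ge3/2$.

It remains to bound the minimax value of $\mathcal R$ for every $\tau>1/2$. With $\rho=n^{-\theta}$, take
\[
N=\lceil\rho^{-1}\rceil,\qquad b=\lceil(\rho^{-1/2}\log n)^{1/(\tau\wedge1)}\rceil,\qquad G=\lfloor n(\rho^{1/2}/\log^2n)^{1/\beta}\rfloor .
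\]
Again $\Delta_n\lesssim\rho$. Up to logarithmic factors, $G=\rho^{-1-1/(2\gamma)-1/(2\tau)}$ and $bN=\rho^{-1-1/(2(\tau\wedge1))}$. Hence \eqref{tuning} holds for large $n$. Moreover, $bN=o(G)$ if $\tau\le1$, and $bN=o(G^2)$ if $\tau>1$. In both cases $bN\lesssim G^{2\tau}$. Theorems \ref{thm_up} and \ref{thm_low} complete the proof. \done

\section{An auxiliary lemma}
The following facts were used in the proof of Theorem \ref{thm_ls}. Part (i) follows from Jensen's inequality and the usual bound for matrices with independent Gaussian entries. Part (ii) follows from \cite[Theorem 4.1.1]{Tropp}. Part (iii) follows from the equivalence of moments of Gaussian polynomials \cite{Janson} and the Paley--Zygmund inequality.

\begin{lemma}\label{lem_gauss}
Let $\bm X$ and $\bm X'$ be $d_1\times d_2$ matrices, each with centered and jointly Gaussian entries. The implied constants below are universal.
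\begin{enumerate}[(i)]
\item If $\Cov(\operatorname{vec}\bm X)\le K\Cov(\operatorname{vec}\bm X')$, then $\EE\|\bm X\|^2\le K\,\EE\|\bm X'\|^2$. In particular, $\EE\|\bm X\|^2\lesssim(d_1+d_2)\|\Cov(\operatorname{vec}\bm X)\|$.
\item $\EE\|\bm X\|^2\lesssim\log(d_1+d_2)\max\{\|\EE\bm X\bm X^\top\|,\|\EE\bm X^\top\bm X\|\}$.
\item A nonnegative polynomial $Q$ of degree at most four in jointly Gaussian variables satisfies $\PP(Q\ge\EE Q/2)\gtrsim1$.
\end{enumerate}
\end{lemma}

\end{document}
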